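# Sampling the Spectrum: A Universal Reduction from Gram Matrices to Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalues of the second-moment operator of a random unit vector form a discrete distribution. We ask whether learning about this distribution from the vectors is ever much harder than learning about it from its own samples. We show that it is not, with no assumption on the data distribution, the dimension, or the task.

**Simulation.** From the Gram matrix of $n\operatorname{polylog} n$ vectors, one can generate an unlabeled sample of size $n$ from the *population* spectrum, up to any fixed total-variation error.

**Universality.** Every estimation or testing problem about a covariance or kernel spectrum therefore has the same sample complexity as its discrete counterpart, up to polylogarithmic factors. The problem need not be additive or continuous, and the accuracy may be arbitrarily fine. Instance-optimal guarantees transfer as well.

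**Lower bound.** Some overhead is necessary: simulation with error $\gamma$ requires $\Omega(n\gamma^{-1/3})$ vectors for small $\gamma$.

## 1 Introduction

### 1.1 Spectra and their properties

Let $P$ be a distribution on the unit sphere of a real separable Hilbert space, and let
$$\Sigma:=\mathbb E_{X\sim P}[XX^\top].$$
This covers normalized embeddings and the feature maps of kernels with $k(x,x)=1$. Since $\Sigma\succeq0$ and $\operatorname{tr}\Sigma=1$, its eigenvalues $p_1\ge p_2\ge\cdots$ form a distribution $p$, the *spectrum* of $P$.

Many questions in machine learning depend on $P$ only through $p$.

- **Diversity.** The Vendi score [6] is the exponential of the entropy of $p$.
- **Effective dimension.** The capacity of kernel ridge regression with parameter $a$ is measured by $\sum_\ell p_\ell/(p_\ell+a)$.
- **Isotropy.** Data in $\mathbb R^d$ are isotropic exactly when $p$ is uniform on $d$ symbols. They are isotropic on some subspace exactly when $p$ is uniform on its support.

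### 1.2 Problems of interest

A *task* $\mathcal T$ specifies a class of sorted distributions and, for each of them, a set of correct answers. Property estimation, property testing, and estimation of $p$ itself are all tasks. Every task can be posed in two models.

In the **discrete model**, we draw $n$ independent symbols from $p$ and observe their *profile* [16], the multiset of multiplicities of the symbols that appear. We write $\mathrm{Prof}_n(p)$ for its law. Over a finite alphabet, restricting to profiles loses nothing, since symbols can be relabeled and reordered at random. Let $n_{\mathcal T}(\delta)$ be the least $n$ for which some randomized rule errs with probability at most $\delta$ on every $p$ in the class.

In the **vector model**, we draw $X_1,\dots,X_N\sim P$ independently and observe the Gram matrix $(\langle X_a,X_b\rangle)_{a,b}$. Define $N_{\mathcal T}(\delta)$ in the same way, requiring correctness for *every* $P$ whose spectrum is in the class.

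If $P$ is supported on orthonormal vectors, the Gram matrix carries the same information as the profile. Hence $N_{\mathcal T}(\delta)\ge n_{\mathcal T}(\delta)$. For general $P$, no observation identifies an eigenvector, and the unknown higher moments of $P$ distort the empirical eigenvalues. This raises the question that we answer:

> Is there any task that is polynomially harder in the vector model than in the discrete model?

## 2 New results and implications

### 2.1 New results

#### Profile simulation

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $n\ge1$ and $\gamma\in(0,1/2)$, there is a randomized map from Gram matrices of size*
$$N\le n\,\big(C\log(2n)/\gamma\big)^{60}$$
*to profiles such that, for every $P$, the law of its output is within total variation $\gamma$ of $\mathrm{Prof}_n(p)$.*

The map depends only on $n$ and $\gamma$. The exponent is not optimized, and we make no claim about running time.

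#### Necessity of an overhead

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $3\le n\le N$ and $d\ge CN^{3/2}$. For every randomized map from $N$ vectors in $\mathbb R^d$ to profiles, there is a $P$ for which the output law is at total variation at least $c(n/N)^3$ from $\mathrm{Prof}_n(p)$.*

Section 3 discusses earlier work. Sections 4 and 5 prove the two theorems, and Section 6 lists open questions.

### 2.2 Implications

Running a discrete rule on the simulated profile gives the following.

**Corollary 1.** *For every task $\mathcal T$, with $n=n_{\mathcal T}(\delta)\geq 1$,*
$$n\le N_{\mathcal T}(\delta)\qquad\text{and}\qquad N_{\mathcal T}(\delta+\gamma)\le n\,\big(C\log(2n)/\gamma\big)^{60}.$$

For testing and real-valued estimation, a majority or median of repetitions yields $N_{\mathcal T}(1/3)=\tilde\Theta(n_{\mathcal T}(1/3))$. Three examples follow. Distances are in trace norm, and the data distribution on the sphere is arbitrary.

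**Isotropy testing.** Distinguishing $\Sigma=I/d$ from $\|\Sigma-I/d\|_1\ge\varepsilon$ takes $\tilde\Theta(\sqrt d/\varepsilon^2)$ vectors, since uniformity testing takes $\Theta(\sqrt d/\varepsilon^2)$ samples [18, 22].

**Isotropy on an unknown subspace.** Suppose $\Sigma$ has rank at most $r$. Testing whether it is a multiple of a projection or $\varepsilon$-far from every unit-trace multiple of a projection takes
$$\tilde O\big(r^{2/3}/\varepsilon^{4/3}+r^{1/2}/\varepsilon^2\big)$$
vectors, in any ambient dimension. This follows from the same bound for generalized uniformity testing [1, 4].

**Instance-optimal isotropy testing.** Let $\mathrm{OPT}(p)$ be the least sample size of a test that knows $p$ and, with probability $9/10$, separates all isotropic distributions from all distributions with spectrum $p$. A single test, given $N$ vectors, accepts every isotropic $P$ and rejects every $P$ with $\mathrm{OPT}(p)\le N/\operatorname{polylog}N$, each with probability $9/10$. Indeed, [2, Theorem 2] proves this in the discrete model, and the discrete benchmark is at most $\mathrm{OPT}(p)$.

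## 3 Related work and comparisons

### 3.1 Spectral inference

El Karoui [5] estimates the spectrum by inverting the Marchenko–Pastur equation. Kong and Valiant [13] estimate its moments by cycle statistics and recover it from a sublinear sample. Both assume that the data are linear images of vectors with independent coordinates.

Without that assumption, the standard approach uses the empirical eigenvalues [12], whose $\ell_2$ error is $O(N^{-1/2})$ for normalized kernels [17]. Another general approach treats each vector as one copy of the quantum state $\Sigma$. That can lose a polynomial factor: testing $\Sigma=I/d$ requires $\Theta(d/\varepsilon^2)$ copies [15].

### 3.2 Comparison I: Theorem 1 and spectral-inference work

Han, Jiao, and Weissman [7] place sorted distributions and covariance spectra under the general question of inference up to a group of transformations. To our knowledge, it was not known whether the vector model can simulate the discrete one with a nearly linear sample.

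Theorem 1 does not follow from an error bound for the spectrum or for its trace functionals. A task may depend on features finer than the error of any estimate of $p$. Resampling from the empirical spectrum also fails. For $P$ uniform on $n$ orthonormal vectors, it shifts the expected number of colliding pairs by about $n^2/(2N)$, while the standard deviation is of order $\sqrt n$.

On the other hand, our overhead hides logarithmic savings, such as the $d/\log d$ sample complexity of sorted-distribution estimation [7]. Theorem 1 does not transfer those savings.

### 3.3 Comparison II: Proof techniques

We use the generalized jackknife [20]. Koltchinskii [11] applies related bias reduction to trace functionals in Gaussian models. Sampling from a law that depends on an unknown mean is the subject of Bernoulli factories [9], and reductions through nearly positive signed kernels appear in [14].

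Lemma 6 adapts the expansion that Han and Niles-Weed [8] use for permutation mixtures to complex measures and high moments. Lemma 8 uses Kerstan's method of Poisson approximation [10] and a variance bound for cycle statistics like those in [13].

The main new ingredients are the routing of vectors to independent spectral cells (Lemma 3) and the signed cell laws that can be glued across cuts with no spectral gap (Lemma 9).

## 4 Profile simulation

### 4.1 Proof outline of Theorem 1

After Poissonization, we must output one independent Poisson count for each eigenvalue. The simulator has four steps.

1. Use a pilot sample to divide the eigenvalue axis into cells much narrower than the Poisson noise. The cuts are smooth, so an eigenvalue may be shared by two cells.
2. Route each fresh vector to at most one cell, at random. The cells then hold independent data, and each can estimate its own moments with negligible bias.
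3. In each cell, turn the moment estimates into a signed law on counts. This law is nearly positive and nearly unbiased. Sample from its positive part.
4. Handle the smallest eigenvalues by Poisson approximation, and output the union of all counts.

There are polynomially many cells, so the error in step 3 must be tiny. The jackknife achieves this. An algebraic identity then shows that the effects of sharing eigenvalues cancel between neighboring cells.

### 4.2 Preliminaries

**Finite dimension.** It suffices to construct a simulator with error $\gamma/2$ in each $\mathbb R^d$, with $N$ independent of $d$.

To see this, take independent isonormal Gaussian processes $g_1,\dots,g_d$, and replace $X$ by the normalization $X'$ of $(g_1(X),\dots,g_d(X))$. The new vectors can be sampled from the Gram matrix, and they are i.i.d. given the $g$'s. As $d\to\infty$, we have $\mathbb E|\langle x',y'\rangle-\langle x,y\rangle|\to0$ uniformly over unit $x,y$.

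Every profile probability is a fixed polynomial in the quantities
$$\operatorname{tr}\Sigma^k=\mathbb E[\langle X_1,X_2\rangle\cdots\langle X_k,X_1\rangle],\qquad k\le n.$$
So for $d=d(n,\gamma)$ large enough, the target law changes by at most $\gamma/2$ on average.

**Parameters.** For a large absolute constant $C_0$, set
$$L:=\lceil C_0\log(2n)/\gamma\rceil,\quad \lambda:=2(n+L),\quad K:=L^{55},\quad \Lambda:=L^{10},\quad \kappa:=L^{-22}.$$
The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. Increasing $C_0$ makes $L$ as large, and $(\log\lambda)/L$ as small, as we wish. A quantity is *negligible* if it is at most $\lambda^Ce^{-cL}$. For matrices, $\|\cdot\|$ is the operator norm.

Let $T:=\lambda\Sigma$, with eigenvalues $t_1\ge\cdots\ge t_d$. It suffices to simulate the multiset of nonzero values among independent $\mathrm{Poi}(t_\ell)$ variables. Their sum is at least $n$ except with negligible probability. Keeping $n$ of the corresponding observations at random then gives $\mathrm{Prof}_n(p)$.

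A *batch* is a Poisson process with intensity $K\lambda P$. We use $1+L+L^2$ independent batches. Except with negligible probability, $nL^{60}$ vectors suffice to form them. Whenever a step below is undefined, the simulator outputs an arbitrary profile.

**The jackknife.** Given points $z_1,\dots,z_L$ of a vector space, let $\bar z_I$ be the average of those indexed by $I$. For a function $\Phi$, define
$$\mathcal J\Phi:=\frac1{L!}\sum_{\emptyset\ne I\subseteq[L]}(-1)^{L-|I|}|I|^L\,\Phi(\bar z_I).$$
The absolute values of the coefficients sum to at most $(2e)^L$.

**Lemma 1.** *Let $\Phi(z)=\sum_{k=0}^LF_k[z,\dots,z]$, where $F_k$ is $k$-linear. Then*
$$\mathcal J\Phi=\sum_{k=0}^L\ \operatorname*{avg}_{a_1,\dots,a_k\text{ distinct}}F_k[z_{a_1},\dots,z_{a_k}].$$
*In particular, $\mathbb E\,\mathcal J\Phi=\Phi(\mathbb Ez_1)$ for i.i.d. integrable points.*

*Proof.* We have $|I|^LF_k[\bar z_I,\dots,\bar z_I]=\sum_{a\in I^L}F_k[z_{a_1},\dots,z_{a_k}]$. Inclusion–exclusion keeps exactly the tuples $a$ that are permutations of $[L]$. ∎

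**Local scales.** For $i\ge1$, put $\xi_i:=L^{-1}+(i-1)L^{-5}$ and $c_i:=\xi_i^2$. Let $D$ be least with $c_{D+1}>2\lambda$, so that $D\le\lambda^C$. Put also $(c_0,\xi_0):=(0,1)$. For $0\le i\le D+1$, define
$$T_i:=(T-c_iI)/\xi_i,\qquad A_i:=(I+|T_i|)^{-1/2}.$$

**Lemma 2.** *Suppose that $|A_ix|^2/(8L^6)\le w(x)\le1$ for all unit $x$. Keep each point $X$ of a batch with probability $w(X)$, and set*
$$\hat T:=\frac1K\sum_{X\text{ kept}}\frac{XX^\top}{w(X)},\qquad \Delta:=\frac{\hat T-T}{\xi_i},\qquad \tilde\Delta:=A_i\Delta A_i.$$
*Then $\mathbb E\Delta=0$ and $\mathbb E\|\tilde\Delta\|_F^2\le\lambda$. For any fixed complex matrix $M$, each of the following fails with probability at most $e^{-L^3}$:*
$$\|\tilde\Delta\|\le\kappa,\qquad \|\Delta\|_F\le\lambda^C,\qquad |\operatorname{tr}(M\tilde\Delta)|\le\kappa\|M\|_F.$$

*Proof.* The matrix $\tilde\Delta$ is a centered Poisson sum of the rank-one matrices $Y=A_iXX^\top A_i/(K\xi_iw(X))$. Each has norm at most $8L^{-48}$. Moreover,
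$$V:=\mathbb E\tilde\Delta^2\preceq 8L^{-49}A_iTA_i/\xi_i^2.$$
The eigenvalues of $A_iTA_i/\xi_i^2$ are at most $\max(1,1/\xi_i)\le L$, and their sum is at most $\lambda L^2$. Thus $\|V\|\le8L^{-48}$ and $\operatorname{tr}V\le8L^{-47}\lambda$.

We use the intrinsic-dimension Bernstein inequality [21, Chapter 7]. If the summands have norm at most $v$ and $\|V\|\le v$, it gives
$$\Pr(\|\tilde\Delta\|>\kappa)\le C(1+\operatorname{tr}V/v)\,e^{-c\kappa^2/v}\qquad(\kappa\le1).$$
It applies to Poisson sums by passing to the limit from binomial ones. Here $\kappa^2/v=L^4/8$, which proves the first bound.

The third bound is the scalar Bernstein inequality. Indeed, $|\operatorname{tr}MY|^2\le\operatorname{tr}(MY^2M^*)$, so the variance is at most $\|V\|\|M\|_F^2$.

For the second, note that $w\ge\lambda^{-C}$ and that at most $2K\lambda$ points are kept, except with probability $e^{-K\lambda/3}$. ∎

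### 4.3 Cells

**The pilot.** Let $S$ be the matrix $\hat T$ of the first batch with $w\equiv1$. Let $s_1\ge s_2\ge\cdots$ be its eigenvalues, and put $S_i:=(S-c_iI)/\xi_i$. Except with negligible probability,
$$\operatorname{tr}S\le2\lambda,\qquad \|A_i(S_i-T_i)A_i\|\le\kappa\quad(1\le i\le D+1).$$
From now on we condition on such an $S$.

The matrix $S_i$ lies between $T_i\pm\kappa(I+|T_i|)$, and both maps $s\mapsto s\pm\kappa(1+|s|)$ are increasing. By Weyl's monotonicity principle, for $y\in[\xi_1,\xi_{D+2}]$,
$$\sqrt{t_\ell}\le y\ \Rightarrow\ \sqrt{s_\ell}\le y+2\kappa,\qquad \sqrt{t_\ell}\ge y\ \Rightarrow\ \sqrt{s_\ell}\ge y-2\kappa.\tag{1}$$

**Routing.** Define
$$W(s):=\sum_{k=0}^L\frac{2^k}{s^2+4^k},\qquad w_i(x):=L^{-6}\,x^\top W(S_i)\,x\quad(1\le i\le D).$$

**Lemma 3.** *For every unit $x$, we have $\sum_iw_i(x)\le1$ and $w_i(x)\ge|A_ix|^2/(8L^6)$.*

*Proof.* We have $W(s)\le8/(1+|s|)$ for all $s$, and $W(s)\ge1/(4(1+|s|))$ for $|s|\le2^L$. For $s\ge0$, the inequality $|s-c_i|/\xi_i\ge|\sqrt s-\xi_i|$ gives
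$$\sum_iW\big((s-c_i)/\xi_i\big)\le CL^5\log\lambda\le L^6.$$
This proves the first claim.

For the second, note that $W(s)=\sum_k\operatorname{Im}(s-\zeta_k)^{-1}$, where $\zeta_k=2^k\sqrt{-1}$. Since $\|A_i^{-1}(T_i-\zeta_k)^{-1}A_i^{-1}\|\le\sqrt2$, a Neumann series gives
$$\big\|A_i^{-1}\big[(S_i-\zeta_k)^{-1}-(T_i-\zeta_k)^{-1}\big]A_i^{-1}\big\|\le4\kappa.$$
As $\|T_i\|\le2^L$, it follows that $W(S_i)\succeq W(T_i)-4\kappa(L+1)A_i^2\succeq A_i^2/8$. ∎

In $L^2$ of the remaining batches, send each point $X$ to cell $i$ with probability $w_i(X)$, and discard it with the leftover probability. By Poisson splitting, the resulting processes are independent across cells and batches. Each gives an estimate $\hat T$ to which Lemma 2 applies.

**Cuts.** Call $[c_i,c_{i+1})$ *zone $i$*. Divide it into $L^2$ *slots*, each of length $h:=L^{-7}$ on the square-root scale.

In each zone $1\le i\le D+1$, we choose a slot whose number $a_i$ of pilot eigenvalues satisfies one of two conditions:

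- $a_i=0$; or
- the zone has at least $2(a_i+L)$ pilot eigenvalues on each side of the slot.

Such a slot exists. Suppose that no slot is empty. All but $8L$ slots then have at least $4L$ pilot eigenvalues on each side. If a slot holds more than a quarter of the number below it, the cumulative count grows there by a factor $5/4$. The zone holds at most $2\lambda L^2$ pilot eigenvalues, so this happens $O(L)$ times. The same is true from above, and any remaining slot qualifies.

Let $y_i^2$ be the left endpoint of the chosen slot, and put
$$b_i:=(y_i+h/2)^2,\qquad r_i:=\#\{\ell:\sqrt{s_\ell}>y_i+5h/8\},\qquad m_i:=r_i-r_{i+1}.$$
Thus $r_{D+1}=a_{D+1}=0$. If $a_i>0$, then $m_i\ge2(a_i+L)$, and for $i\ge2$ also $m_{i-1}\ge2(a_i+L)$.

Let $\chi_i$ be a smooth nondecreasing function that equals $0$ up to $(y_i+h/4)^2$ and $1$ from $b_i$ on. By convolving a step with $L+4$ box kernels and a smooth bump, we can arrange that
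$$|\chi_i^{(k)}|\le(CL^8/\xi_i)^k\qquad(k\le L+4).$$

By (1), $\ell\le r_i$ implies $t_\ell>b_i$, and $\ell>r_i$ implies $\sqrt{t_\ell}<y_i+3h/4$. Also, at most $a_i$ indices $\ell>r_i$ have $\sqrt{t_\ell}\ge y_i+h/4$.

**Cell measures.** Write $|\nu|$ for the total variation norm of a measure $\nu$, and $\nu(\phi)$ for $\int\phi\,d\nu$. Define
$$\beta_i:=\sum_{\ell>r_i}\chi_i(t_\ell)(\delta_{t_\ell}-\delta_{b_i}),$$
$$\nu_i:=\sum_{r_{i+1}<\ell\le r_i}\delta_{t_\ell}+\beta_i-\beta_{i+1}\quad(1\le i\le D),\qquad \nu_0:=\sum_{\ell>r_1}\delta_{t_\ell}-\beta_1.$$

The measure $\beta_i$ has mass zero, and $|\beta_i|\le2a_i$. For $i\ge1$, the signed measure $\nu_i$ is supported on zones $i$ and $i+1$. It has the *known* integer mass $m_i\le2\lambda L^2$, and $|\nu_i|\le3m_i$. We ignore cells with $m_i=0$. The measure $\nu_0$ is nonnegative and supported on $[0,b_1]$.

These measures depend smoothly on $T$. Writing $\phi_i:=\chi_i\cdot(\phi-\phi(b_i))$, we have
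$$\nu_i(\phi)=\operatorname{tr}(\phi_i-\phi_{i+1})(T)+r_i\phi(b_i)-r_{i+1}\phi(b_{i+1}),\tag{2}$$
$$\nu_0(\phi)=\operatorname{tr}(\phi-\phi_1)(T)-r_1\phi(b_1).\tag{3}$$

### 4.4 Estimating the moments of a cell

We use the Helffer–Sjöstrand formula [3, Section 2.2]. Let $g$ be smooth and supported in $[-1,1]$, with
$$|g^{(k)}|\le\Lambda^{k+1}\qquad(0\le k\le L+3).\tag{4}$$
Extend $g$ to $\zeta=u+v\sqrt{-1}$ by its Taylor polynomial of degree $L+2$ at $u$. Multiply by a fixed smooth cutoff in $\Lambda v$ that equals $1$ on $[-1/2,1/2]$ and is supported in $[-1,1]$. Call the result $\tilde g$.

Direct differentiation gives $|\bar\partial\tilde g|\le C\Lambda^2(2\Lambda|v|)^k$ for each $k\le L+2$. So the measure $\omega$ with density $\pi^{-1}\bar\partial\tilde g$ satisfies
$$g(s)=\int\frac{d\omega(\zeta)}{s-\zeta},\qquad \int|\operatorname{Im}\zeta|^{-k}\,d|\omega|(\zeta)\le(C\Lambda)^{k+1}\quad(k\le L+2).\tag{5}$$
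By Stokes' theorem, $\omega$ annihilates every function that is holomorphic near the support of $\tilde g$.

Fix $i$. Write $R:=(T_i-\zeta)^{-1}$ and $\tilde H:=A_iHA_i$, and define
$$F_k[H_1,\dots,H_k]:=\frac{(-1)^{k-1}}k\int\operatorname{tr}(RH_1\cdots RH_k)\,d\omega(\zeta).$$

**Lemma 4.** *Let $f'=g$, and let $m$ be the number of eigenvalues of $T_i$ in the support of $g$.*

*(a) If $H$ is real symmetric and $\|\tilde H\|\le\kappa$, then*
$$\Big|\operatorname{tr}f(T_i+H)-\operatorname{tr}f(T_i)-\sum_{k=1}^LF_k[H,\dots,H]\Big|\le L^{-L}\|H\|_F^2.$$

*(b) For $k\le L$,*
$$|F_k[H_1,\dots,H_k]|\le(C\Lambda)^{k+1}\sqrt m\,\|\tilde H_1\|_F\prod_{a\ge2}\|\tilde H_a\|.$$

*Proof.* On the support of $\omega$, we have $\|A_i^{-1}RA_i^{-1}\|\le3/|\operatorname{Im}\zeta|$.

(a) The difference of the traces equals $\int_0^1\operatorname{tr}(g(T_i+sH)H)\,ds$. Insert (5), and expand $R_s:=(T_i+sH-\zeta)^{-1}$ as
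$$R_s=\sum_{k<L}(-sRH)^kR+(-sRH)^LR_s.$$
The sum produces the $F_k$. For the remainder,
$$|\operatorname{tr}(H(RH)^{L-1}RHR_s)|\le\|H\|_F^2\,(3/|\operatorname{Im}\zeta|)^{L+1}\kappa^{L-1}.$$
Integrating gives at most $\|H\|_F^2(C\Lambda)^{L+2}\kappa^{L-1}\le L^{-L}\|H\|_F^2$.

(b) Let $\Pi$ project onto the $m$ eigenvectors in question. If every $R$ is replaced by $R(I-\Pi)$, the integrand is holomorphic near the support of $\tilde g$, and the integral vanishes. The difference between the two integrands telescopes into $k$ traces, each containing a factor $R\Pi$ of rank at most $m$. Now use (5) and the inequality $|\operatorname{tr}(\tilde H_1Y)|\le\|\tilde H_1\|_F\sqrt m\,\|Y\|$, valid for $Y$ of rank at most $m$. ∎

For $i\ge1$, let $\Omega_i$ be the closed complex disk with center $c_i$ and radius $10L^{-5}\xi_i$. Put
$$\psi(z):=\frac{z-c_i}{10L^{-5}\xi_i},\qquad v_j:=\nu_i(\psi^j).$$
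On zones $i$ and $i+1$ we have $|\psi|\le1/2$, so $|v_j|\le3m_i2^{-j}$.

By (2), $v_j$ is a known function of $T$. For $1\le j\le L$, let $\hat v_j$ be the jackknife of this function, evaluated at $L$ independent estimates $\hat T$ from cell $i$.

**Lemma 5.** *There is an event $E$, determined by these $L$ estimates, with $\Pr(E^c)\le e^{-L^3/2}$ and the following properties for all $j\le L$. On $E$, we have $|\hat v_j-v_j|\le CL^{-2}\sqrt{m_i}$. Moreover, $|\mathbb E[(\hat v_j-v_j)1_E]|$ is negligible.*

*Proof.* Take $\phi=\psi^j$, and let $f$ be $\phi_i-\phi_{i+1}$ written in the variable $(t-c_i)/\xi_i$. By Leibniz's rule, $f'$ satisfies (4). Its support corresponds to a subset of $[(y_i+h/4)^2,b_{i+1}]$, which contains at most $m_i+a_i\le2m_i$ eigenvalues of $T$.

Let $E$ be the event that $\Delta_1,\dots,\Delta_L$ satisfy the first two bounds of Lemma 2, and that
$$|F_k[\Delta_{q_1},\dots,\Delta_{q_k}]|\le(C\Lambda)^{k+1}\kappa^k\sqrt{2m_i}\tag{6}$$
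for all $j,k\le L$ and all distinct $q_1,\dots,q_k$.

Given its other arguments, $F_k$ is a linear form in $\tilde\Delta_{q_1}$ whose norm is bounded by Lemma 4(b). So the third bound of Lemma 2 yields (6). A union bound over at most $L^{L+3}$ conditions bounds $\Pr(E^c)$.

By Lemmas 1 and 4(a), on $E$ the error $\hat v_j-v_j$ differs negligibly from
$$U:=\sum_{k=1}^L\operatorname{avg}F_k[\Delta_{q_1},\dots,\Delta_{q_k}].$$
Summing (6) gives $|U|\le C\Lambda^2\kappa\sqrt{m_i}=CL^{-2}\sqrt{m_i}$ on $E$.

Finally, $\mathbb EU=0$. Lemma 4(b) and $\mathbb E\|\tilde\Delta\|_F^2\le\lambda$ give $\mathbb E|U|^2\le e^{CL^2}$. By Cauchy–Schwarz, $\mathbb E[U1_E]=-\mathbb E[U1_{E^c}]$ is negligible. ∎

### 4.5 From moments to counts

Identify a complex measure on finite multisets of counts with a power series in variables $x_0,x_1,\dots$, where $x_j$ marks a count equal to $j$. With the $\ell_1$ norm $\|\cdot\|$ on coefficients, these series form a commutative Banach algebra. Multiplying two probability laws corresponds to taking the union of independent multisets. Setting $x_0=1$ discards zero counts; this map is multiplicative and does not increase norms.

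Let
$$G(z):=\sum_{j\ge0}e^{-z}\frac{z^j}{j!}\,x_j.$$
Our target is $\prod_\ell G(t_\ell)$ with $x_0=1$.

For a compactly supported complex measure $\nu$ of integer mass $m\ge0$, define
$$Q(\nu):=[s^m]\exp\Big(\int\log(1+sG(z))\,d\nu(z)\Big),$$
where $s$ is a formal variable. This element has mass one and is homogeneous of degree $m$. If $\nu$ is a sum of unit atoms, then $Q(\nu)$ is the product of the corresponding values of $G$.

For any element $B$, put $u:=G-B$, and define $e_k(\nu)$ by
$$\sum_ke_k(\nu)s^k:=\exp\Big(\int\log(1+su)\,d\nu\Big).$$
The factorization $1+sG=(1+sB)\big(1+su/(1+sB)\big)$ gives
$$Q(\nu)=\sum_{k=0}^me_k(\nu)B^{m-k}.\tag{7}$$

For an element $f$ of degree one, let $\|f\|_{(q)}$ be the $L_q$ norm of its density with respect to $G(c_i)$. Take $q=L^2$ and $z=c_i+a$ with $|a|\le\xi_iL^{-3}$. Then $q|a|/c_i\le1$, and
$$\|G(z)\|_{(q)}^q=\exp\big(c_i(|1+a/c_i|^q-1)-q\operatorname{Re}a\big)\le\exp(Cq^2|a|^2/c_i).$$
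So $\|G(z)\|_{(q)}\le2$, and the Schwarz lemma gives
$$\|G(z)-G(c_i)\|\le\|G(z)-G(c_i)\|_{(L^2)}\le30L^{-2}\qquad(z\in\Omega_i).\tag{8}$$

**Lemma 6.** *Let $\nu$ be a real measure on zones $i$ and $i+1$, with integer mass $1\le m\le2\lambda L^2$ and $|\nu|\le3m$. There is a probability law $B$ on one count with the following property. For every complex measure $\tau$ on $\Omega_i$ with mass zero and $|\tau|\le\sqrt m$, the density of $Q(\nu+\tau)$ with respect to $B^m$ is $1+\rho(\tau)$, where*
$$\big(\mathbb E_{B^m}|\rho(\tau)|^L\big)^{1/L}\le1/100.$$
*In particular, $\|Q(\nu)\|-1$ is negligible.*

*Proof.* **The reference law.** Let $\bar B:=m^{-1}\int G\,d\nu$ have density $1+Y$ with respect to $G(c_i)$. By (8), $\mathbb E|Y|^{L^2}\le4^{-L^2}$. Raising the density to $\max(1+Y,1/2)$ adds at most $|2Y|^L$, a function whose norm of order $L$ is at most $2^{-L}$. Normalize the result to obtain $B$. Then
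$$B\ge G(c_i)/3,\qquad \|B-\bar B\|_{(L)}\le C2^{-L}.$$

**The coefficients.** For an element of degree $k$, let $\|\cdot\|_B$ be the norm of order $L$ of its density with respect to $B^k$. This norm is submultiplicative, since the density of a product is a symmetrized tensor product. In degree one it is at most $3\|\cdot\|_{(L)}$.

Hence, for some $\theta=O(L^{-2})$,
$$\Big\|\int u\,d(\nu+\tau)\Big\|_B\le\theta\sqrt m,\qquad \Big\|\int u^j\,d(\nu+\tau)\Big\|_B\le4m\theta^j\quad(j\ge2).$$
The first bound uses $\int u\,d\nu=m(\bar B-B)$. For $1\le k\le m$, choose $s$ with $\theta s=\frac12\sqrt{k/m}$. Comparing coefficients gives
$$\|e_k(\nu+\tau)\|_B\le s^{-k}\exp\Big(\theta s\sqrt m+4m\sum_{j\ge2}\frac{(\theta s)^j}j\Big)\le(C\theta)^k(m/k)^{k/2}.$$

**Degeneracy.** Since $u(z)$ has mass zero, the density of $e_k$ has mean zero in each of its $k$ coordinates. The density of $e_kB^{m-k}$ is its average over all $k$-subsets of $m$ independent coordinates.

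We use the inequality $\|Y+Z\|_q^2\le\|Y\|_q^2+(q-1)\|Z\|_q^2$, valid for real variables with $\mathbb E[Z\mid Y]=0$ and $q\ge2$ [19]. Apply it with $q=L$ to the real and imaginary parts, splitting the subsets by one coordinate at a time. Since $\binom mk\ge(m/k)^k$, we get
$$\|e_kB^{m-k}\|_B\le2L^{k/2}\binom mk^{-1/2}\|e_k\|_B\le(C\theta\sqrt L)^k.$$
Summing over $k\ge1$ in (7) proves the bound on $\rho$.

Finally, a real density $1+\rho$ has negative mass at most $\mathbb E|\rho|^L$. ∎

**The sampler.** Let $\sigma_j$ be $\psi^{-j}$ times normalized arc length on $\partial\Omega_i$. For $j\ge1$, it has mass zero and $|\sigma_j|=1$, and $\sigma_j(\psi^k)=1_{j=k}$.

Divide the $L^2$ batches of cell $i$ into $L$ groups of $L$. From each group, form
$$\hat\nu:=m_i\delta_{c_i}+\sum_{j=1}^L\hat v_j\sigma_j.$$
Let $\hat Q_i$ be the jackknife of $Q$ at these $L$ measures. It has mass one. It is real, since the $\hat v_j$ and the Taylor coefficients of $G$ at $c_i$ are real. Cell $i$ outputs a draw from the normalized positive part of $\hat Q_i$.

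**Lemma 7.** *The law of this output, averaged over the data of cell $i$, differs negligibly from $Q(\nu_i)$.*

*Proof.* The map $Q$ depends on a measure only through its integrals of entire functions. On such functions, $\hat\nu$ acts as $\nu_i+\tau$, where
$$\tau:=\sum_{j\le L}(\hat v_j-v_j)\sigma_j-\sum_{j>L}v_j\sigma_j.$$
For the analysis, replace each $\tau$ by $\tau1_E$, with $E$ the event of Lemma 5 for its group. This changes the output with negligible probability. The resulting $\tau_1,\dots,\tau_L$ are i.i.d. They satisfy $|\tau_a|\le\sqrt{m_i}/100$, and $|\mathbb E\tau_a|$ is negligible.

The polynomial map $\rho$ of Lemma 6 is bounded by $1/100$ on the complex ball of radius $\sqrt{m_i}$. By Cauchy's estimate, so is each of its homogeneous parts. By polarization, the associated $k$-linear form is bounded there by $e^k/100$.

Let $\rho_{\le L}$ be the part of $\rho$ of degree at most $L$. At every average of the $\tau_a$, the remainder $\rho-\rho_{\le L}$ has norm at most $100^{-L}$. Thus $\mathcal J\rho-\mathcal J\rho_{\le L}$ is negligible. Lemma 1 now has two consequences.

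First, $\mathbb E\,\mathcal J\rho_{\le L}=\rho_{\le L}(\mathbb E\tau_1)$, which differs negligibly from $\rho(0)$. So $\|\mathbb E\hat Q_i-Q(\nu_i)\|$ is negligible.

Second, the norm of $\mathcal J\rho_{\le L}$ is always at most $\frac1{100}\sum_k(e/100)^k\le\frac1{50}$. So the negative mass of $\hat Q_i$ is at most $25^{-L}$, and removing it has a negligible effect. ∎

### 4.6 The smallest eigenvalues

From now on, $x_0=1$. On zones $1$ and $2$ and below them, $\|G(t)-1\|\le4L^{-2}$, so $\log G(t)$ is defined. Write $\mathrm{poi}_j(t):=e^{-t}t^j/j!$, and put
$$Q_0:=\exp\Big(\int\log G\,d\nu_0\Big),\qquad \alpha_j:=\nu_0(\mathrm{poi}_j)\quad(j\ge1).$$

For $j\le L$, let $\hat\alpha_j$ be the jackknife of formula (3), evaluated on the last $L$ batches with $w\equiv1$. Cell $0$ outputs $\mathrm{Poi}(\max(\hat\alpha_j,0))$ copies of the count $j$, independently for each $j\le L$.

**Lemma 8.** *The law of this output is within $O(L^{-2})$ of $Q_0$. In particular, $\|Q_0\|\le2$.*

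*Proof.* **Poisson approximation.** Let $u:=G-1=\sum_{j\ge1}\mathrm{poi}_j\cdot(x_j-1)$ and $U:=\int u\,d\nu_0$. Under the law $e^U$, the count $j$ occurs $\mathrm{Poi}(\alpha_j)$ times, independently over $j$. We have $Q_0=e^{U+V}$, where
$$V:=\int\big(\log(1+u)-u\big)\,d\nu_0.$$

If $\nu_0$ is concentrated at $0$, then $Q_0=e^U=1$. Otherwise every $\alpha_j$ is positive. Multiplying a Poisson law of mean $a$ by $x_j-1$ gives a centered density of variance $1/a$. By independence,
$$\|u(t)e^{U/(2k)}\|^2\le2k\sum_j\mathrm{poi}_j(t)^2/\alpha_j.$$
The integrand of $V$ is $u^2$ times an element of norm at most one. Also, $\mathrm{poi}_j$ increases on $[0,b_1]$. Hence
$$\|Ve^{U/k}\|\le2k\sum_{j\ge1}\mathrm{poi}_j(b_1)\le2kb_1.$$
It follows that
$$\|Q_0-e^U\|\le\sum_{k\ge1}\frac{\|Ve^{U/k}\|^k}{k!}\le\sum_{k\ge1}(2eb_1)^k=O(L^{-2}).$$
The sum $\sum_{j>L}\alpha_j\le C\lambda b_1^L$ is negligible. It remains to bound the errors of the $\hat\alpha_j$.

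**Expansion.** Fix $j\le L$. Let $\Pi$ be the spectral projection of $T$ onto $[0,b_1]$, and let $T_*:=T\Pi$. The measure $\nu_0$ contains the eigenvalues in $[0,b_1]$, with part of their mass moved up to $b_1$. Therefore
$$\operatorname{tr}T_*^j\le e\,j!\,\alpha_j.\tag{9}$$

The derivative of the function $\phi-\phi_1$ in (3) is $t^{j-1}g(t)/j!$, where
$$g=(1-\chi_1)(j-t)e^{-t}+\chi_1'\cdot\big(b_1(b_1/t)^{j-1}e^{-b_1}-te^{-t}\big).$$
Cut $g$ off smoothly on $[-1,0]$. This is harmless, as the jackknife uses only positive semidefinite matrices. On the support of $\chi_1'$, we have $t\ge L^{-2}$ and $b_1/t\le1+L^{-5}$. So $g$ satisfies (4).

Let $\omega$ be the measure associated with $g$. Then $\zeta^{j-1}\omega/j!$ satisfies (5) for the function $t^{j-1}g/j!$. The proof of Lemma 4(a) uses only (5), so it applies with this measure and $i=0$. Except with negligible probability, $\hat\alpha_j-\alpha_j$ thus differs negligibly from
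$$U_j:=\sum_{k=1}^L\operatorname{avg}F_k[\Delta_{q_1},\dots,\Delta_{q_k}].$$
The variance formula for Poisson sums, applied in each argument, gives
$$\mathbb E|F_k[\Delta_1,\dots,\Delta_k]|^2=(\lambda/K)^k\,\mathbb E|F_k[X_1X_1^\top,\dots,X_kX_k^\top]|^2.\tag{10}$$

**A cycle bound.** Let $M_1,\dots,M_k$ be functions of $T$, and let $q_a\in[1,\infty]$ satisfy $\sum_a1/q_a=1$. Writing $\|\cdot\|_q$ for Schatten norms, we claim that
$$\lambda^k\,\mathbb E\big|\operatorname{tr}(M_1X_1X_1^\top\cdots M_kX_kX_k^\top)\big|^2\le\prod_a\|M_a\|\,\|TM_a\|_{q_a}.\tag{11}$$

By Carathéodory's theorem we may take $P$ to be finitely supported, since only its second and fourth moments matter. The left side is the trace of a product of operators on $L_2(\lambda P)$ with kernels $|x^\top M_ax'|^2$.

Consider one factor $M$. Put $v=|M|^{1/2}x$, and write $M=O|M|$ with $O$ a unitary function of $T$. The kernel equals
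$$(v\otimes v)^\top(O\otimes\bar O)(v'\otimes v').$$
By Hölder's inequality, its Schatten norms are at most those of the kernel $(v^\top v')^2$.

Entrywise multiplication by a positive semidefinite kernel with diagonal at most $\|M\|$ increases the operator norm by at most the factor $\|M\|$. By duality and interpolation, the same holds for every Schatten norm. Finally, the kernel $v^\top v'$ has the same nonzero eigenvalues as $T|M|$. Hölder's inequality for the trace now proves (11).

**Variance.** The integrand of $F_k$ is $\zeta^{j-1}/j!$ times a cycle with $k$ resolvents. Split each resolvent as $R\Pi+R(I-\Pi)$. Then remove the powers of $\zeta$ one at a time, each time applying
$$\zeta R\Pi=T_*R\Pi-\Pi$$
to the leftmost remaining factor $R\Pi$. This produces at most $2^{k+j}$ terms.

A term with no remaining factor $R\Pi$ is holomorphic near the support of $\tilde g$, and it integrates to zero. Every other term has used all $j-1$ powers. It therefore contains factors
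$$T_*^{e_1}\Pi,\ \dots,\ T_*^{e_{r-1}}\Pi,\ T_*^{e_r}R\Pi,\qquad\text{with }\sum_a(e_a+1)=j.$$

Apply (11) with exponent $j/(e_a+1)$ on these factors and $\infty$ on the others. Since $\|R\|\le1/|\operatorname{Im}\zeta|$ and $\|TR\|\le3/|\operatorname{Im}\zeta|$, the result is at most
$$(3/|\operatorname{Im}\zeta|^2)^k\operatorname{tr}T_*^j.$$
Minkowski's inequality, together with (5), (9), and (10), gives
$$(\mathbb E|U_j|^2)^{1/2}\le\sum_{k\ge1}K^{-k/2}(C\Lambda)^{k+1}\frac{2^j}{j!}(\operatorname{tr}T_*^j)^{1/2}\le L^{-7}\sqrt{\alpha_j}.$$

Poisson laws with means $a$ and $a'$ are within total variation $|\sqrt a-\sqrt{a'}|$. So using $\max(\hat\alpha_j,0)$ in place of $\alpha_j$ costs $O(L^{-7})$ on average for each $j$. Summing over $j\le L$ completes the proof. ∎

### 4.7 Gluing the cells

**Lemma 9.** *The norm of $Q_0\prod_{i=1}^DQ(\nu_i)-\prod_\ell G(t_\ell)$ is negligible.*

*Proof.* **Two approximate identities.** Let $\nu$ and $\nu'$ have integer masses $m$ and $m'$. Suppose that $\|G-B\|\le\eta:=60L^{-2}$ on their supports, for some probability law $B$. By (8), this holds if they lie in three consecutive zones.

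The series $\sum_k\|e_k(\nu)\|s^k$ is majorized coefficientwise by $(1-\eta s)^{-|\nu|}$. Taking $s=1/(2\eta)$ gives
$$\|e_k(\nu)\|\le2^{|\nu|}(2\eta)^k.\tag{12}$$
The generating series of the $e_k$ multiply when measures are added. So by (7), $Q(\nu+\nu')-Q(\nu)Q(\nu')$ is a sum of terms
$$e_k(\nu)\,e_{k'}(\nu')\,B^{m+m'-k-k'},\qquad k+k'\le m+m',$$
in each of which $k>m$ or $k'>m'$.

Assume that $m\ge L$, $|\nu|\le3m$, and $|\nu'|\le3m'$. By (12), the difference has norm at most $(C\eta)^{m/2}$, which is negligible, in each of two cases:

- **(A)** $m/2\le m'\le2m$;
- **(B)** $\nu'$ is a unit atom, so that $e_{k'}(\nu')=0$ for $k'>1$.

**Isolating the cuts.** If $a_i=a_{i+1}=0$, then $Q(\nu_i)$ is already the product of $G(t_\ell)$ over $r_{i+1}<\ell\le r_i$.

Otherwise, divide these $m_i$ atoms into two groups whose sizes differ by at most one. Each group has at least $\max(a_i,a_{i+1})+L$ atoms. Attach $\beta_i$ to one group and $-\beta_{i+1}$ to the other, and factor $Q(\nu_i)$ by (A).

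A group attached to a cut with $a_k=0$ factors exactly. From a group attached to a cut with $a_k>0$, remove atoms one at a time by (B) until exactly $a_k+L$ remain.

**Interior cuts.** Each cut $i\ge2$ with $a_i>0$ now contributes
$$Q(\mu_i^++\beta_i)\,Q(\mu_i^--\beta_i),$$
where $\mu_i^+$ and $\mu_i^-$ each consist of $a_i+L$ true atoms. By (A), this differs negligibly from $Q(\mu_i^++\mu_i^-)$, which is the product of their values of $G$.

We have made at most $\lambda^C$ replacements. In each one, the untouched factors are $Q_0$, probability laws, and at most $2D$ elements covered by Lemma 6. The product of their norms is at most $3$. So the total error is negligible.

**The first cut.** If $a_1=0$, we are done. Otherwise, let $\nu:=\mu_1^++\beta_1$, which has mass $m=a_1+L$. By the definition of $Q_0$, the only factors still to be treated are
$$Q(\nu)\,\exp\Big(-\int\log G\,d\beta_1\Big).$$

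Take $B=1$ in (7). Then $Q(\nu)$ is the truncation at $k=m$ of
$$\sum_{k\ge0}e_k(\nu)=\exp\Big(\int\log G\,d\nu\Big).$$
By (12), the truncation error is at most $(C\eta)^m$. The second factor has norm at most $2^{|\beta_1|}\le4^m$. So the product differs negligibly from $\exp(\int\log G\,d\mu_1^+)$, which is the product of $G$ over the remaining true atoms. ∎

### 4.8 Final analysis

The simulator outputs the union of the nonzero counts of cells $0,\dots,D$, subsampled to size $n$.

Given the pilot, the cells use independent data and independent randomness. Their output laws therefore multiply. By Lemmas 6, 7, and 8, their product is within $O(L^{-2})$ of $Q_0\prod_iQ(\nu_i)$. By Lemma 9, it is then within $O(L^{-2})$ of the Poissonized target. All excluded events have negligible probability, so the total error is at most $\gamma/2$ when $C_0$ is large.

Every step is invariant under rotations of the sample, and every function whose trace is computed vanishes at $0$. Hence the simulator needs only the Gram matrix. It uses $nL^{60}$ vectors, which proves Theorem 1. ∎

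## 5 Necessity of an overhead: proof of Theorem 2

Let $u_1,u_2,u_3$ be unit vectors in a plane, at mutual angles $2\pi/3$. Let $P_0$ be uniform on $d-2$ orthonormal vectors perpendicular to that plane. Put $\theta:=a/N$ for a small absolute constant $a$. For $I\subseteq\{1,2,3\}$, define
$$M_I:=P_0+\theta\sum_{i\in I}\delta_{u_i},\qquad P_I:=\frac{M_I}{1+\theta|I|},\qquad Z_I:=(1+\theta|I|)^N=1+O(a).$$

**The simulator.** By inclusion–exclusion, $\sum_I(-1)^{3-|I|}M_I^{\otimes N}$ is the restriction of $M_{\{1,2,3\}}^{\otimes N}$ to sequences that contain all three $u_i$. It is therefore nonnegative.

Let $g_I$ be the probability under $P_I$ that the output has a multiplicity of at least three. Then
$$\sum_I(-1)^{3-|I|}Z_Ig_I\ge0.\tag{13}$$

**The target.** Let $f_I$ be the probability of the same event under the true profile law. Put $h_I:=\operatorname{tr}\big(\sum_{i\in I}u_iu_i^\top\big)^3$. The spectrum of $P_I$ has at most two nonzero entries from the plane, each $O(\theta)$, and $d-2$ further entries that are $O(1/d)$. Since $n\theta\le a$,
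$$f_I=\binom n3\Big(\theta^3\big(h_I+O(a)\big)+O(d^{-2})\Big).$$

For $|I|=0,1,2,3$, the values of $h_I$ are $0$, $1$, $7/2$, and $27/4$. Their alternating sum is
$$\frac{27}4-3\cdot\frac72+3=-\frac34.$$
So for small $a$ and $d\ge CN^{3/2}$,
$$\sum_I(-1)^{3-|I|}Z_If_I\le-\frac12\binom n3\theta^3.$$

Compare this with (13), using $Z_I\le2$. Some $I$ must satisfy
$$|g_I-f_I|\ge\frac1{32}\binom n3\theta^3\ge c(n/N)^3.\qquad∎$$

## 6 Conclusion and future directions

A Gram matrix of arbitrary unit vectors can be converted into an unlabeled sample from the population spectrum, with a polylogarithmic loss in size. No spectral task is polynomially harder than its discrete counterpart.

Three questions remain. The first is whether $O(n)$ vectors suffice for constant $\gamma$; Theorem 2 does not rule this out. The second is the exact dependence on $\gamma$, which our two theorems show to be polynomial. The third is whether the sampling step of Section 4.5 can be carried out efficiently.
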